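# Sharp limits of nudging for Bayesian filtering in semilinear Gaussian state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nudging modifies a state-space model by moving states towards higher likelihood. González, Akyildiz, Crisan and Míguez proved that this can be done without lowering the Bayesian evidence. We determine how much evidence and accuracy the whole class of nudging maps can deliver. The true model has a stable linear drift plus a bounded nonlinearity, nondegenerate Gaussian noise and linear observations. The working model has a drift error of size $\epsilon$ that shifts the predicted mean of the observations. Among all nudging schemes that raise the expected log-evidence by at least $G$ per observation, the least long-run mean total variation distance to the true filter is
$$
\big(\epsilon^{1/(1-\rho^2)}+G^{1/(1-\rho)}\big)^{1+o(1)}\qquad\text{as }\epsilon,G\to0,
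$$
where $\rho\in(0,1)$ is an explicit correlation coefficient. The lower bound covers schemes that know the true model and all future data. It is attained by a sequential scheme built from the true filter. In the linear-Gaussian case, every affine scheme, including gradient nudging, has an error of order at least $\epsilon+G/\log(1/G)$.

## 1 Introduction

### 1.1 State space models and nudging

A state-space model (SSM) $\mathcal M=(\pi_0,K,g)$ consists of an initial law, Markov kernels $K_t$ for a hidden state $X_t$, and likelihoods $g_t$ determined by observations $Y_t$. Its filter is the conditional law of $X_t$ given $Y_{1:t}$. When the kernels are misspecified, this law differs from the filter of the model that generated the data.

One remedy is to follow each transition by a data-dependent map $\alpha_t$ such that $g_t(\alpha_t(x))\ge g_t(x)$. This notion of nudging was introduced for particle filters in [2]. González, Akyildiz, Crisan and Míguez [1] treat it as a change of model, from $\mathcal M$ to $\mathcal M^\alpha$. Under continuity assumptions, they prove that suitable step sizes give $\mathcal M^\alpha$ an evidence at least as high as that of $\mathcal M$. They leave open the size of the gain and the analysis of maps other than gradient steps.

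A gain in evidence is meaningful only together with its cost. As observed in [1], sending every state to a maximiser of $g_t$ maximises the evidence and ruins the filter. We therefore ask for the best trade-off between evidence and accuracy over all nudging maps.

### 1.2 Model misspecification

The closest quantitative results are upper bounds. Under contraction conditions, the expected total variation error of a misspecified filter is asymptotically at most proportional to the error in its kernels [3]. Del Moral and Gerber [4] bound the distance between a gradient-nudged filter and the original filter, uniformly in time. Under their conditions on the model and the data, this distance is $O(\gamma\log(1/\gamma))$ for a step size $\gamma$ and a Lipschitz drift. For a single Bayesian update, perturbations of the prior are studied in [5], and lower bounds are given in [6]. We know of no earlier sharp bound over the class of all nudging maps.

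Our arguments draw on several known ideas. The evidence is sensitive to features of the prior that hardly affect the posterior [7]. The harmonic mean identity, which links the two, is due to Newton and Raftery [8], and the heavy tails that govern it were analysed in [9]. Restricting a prior to a superlevel set of the likelihood is the basic step of nested sampling [10]. The exponent $1/(1-\rho)$, and the role of opposite half-spaces in attaining it, are familiar from reverse hypercontractivity [11, 12].

### 1.3 Contributions

- For any SSM with positive bounded likelihoods, and any fixed data, we bound the error of every nudged filter from below in terms of the Lorenz curve of the likelihood (Theorem 3.1).

- Under non-atomicity and domination conditions, we construct sequential nudging maps whose filter is the true filter restricted to a superlevel set of the likelihood. Its error is given by the same curve (Theorem 3.2).

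- For the semilinear Gaussian models of Assumption 2, we show that the two bounds have the same exponents (Theorem 3.3). A small drift error $\epsilon$ that is visible in the observations leaves a filter error $\epsilon^{1/(1-\rho^2)+o(1)}$ at best. A small gain $G$ costs an error $G^{1/(1-\rho)+o(1)}$ at best.

- In the linear-Gaussian case, neither exponent can exceed $1$ for affine maps (Theorem 3.4). Gradient nudging is thus polynomially far from optimal, however its step sizes are chosen.

- We show by example that matching the evidence of a reference model does not control the posterior error, contrary to the bound in Remark 4 of [1].

The scheme that attains the exponents uses the true filter. It is a benchmark for designed or learned nudging maps, and we do not propose it as an algorithm.

### 1.4 Outline of the paper

Section 2 states the problem and Section 3 contains the results. Section 4 gives two examples and Section 5 concludes. The longer proofs are in Appendices A–D.

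### 1.5 Summary of notation

- We write $\mu(f)=\int f\,d\mu$ and $K\mu=\int K(x,\cdot)\mu(dx)$. The law $\mu$ conditioned on a set $B$ is $\mu(\cdot\,|B)$.
- For probability measures, $\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$.
- The Euclidean norm is $|\cdot|$, and $a_+=\max\{a,0\}$.
- $\mathcal N(m,P)$ is a Gaussian law, and $\bar\Phi$ is the standard normal tail function.

## 2 Background and problem statement

### 2.1 State space models and Bayesian filters

States take values in $\mathbb R^{d_x}$ and observations in $\mathbb R^{d_y}$. The *true model* $\mathcal M^\star=(\pi_0,K^\star,g)$ generates the data, and $\mathbb P$ and $\mathbb E$ refer to it. The *working model* $\mathcal M=(\pi_0,K,g)$ differs from it only in the kernels. The likelihoods are positive and bounded, and we scale them so that $0<g_t\le1$. The true predictive laws and filters are
$$
\xi_t^\star=K_t^\star\pi_{t-1}^\star,\qquad \pi_t^\star(f)=\frac{\xi_t^\star(fg_t)}{\xi_t^\star(g_t)},\qquad \pi_0^\star=\pi_0 .
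$$

### 2.2 Nudging

**Definition 1.** A *nudging scheme* is a sequence of Borel maps $\alpha_t:\mathbb R^{d_x}\to\mathbb R^{d_x}$, $1\le t\le T$, that depend measurably on $Y_{1:T}$ and satisfy $g_t\circ\alpha_t\ge g_t$. It is *sequential* if $\alpha_t$ depends on $Y_{1:t}$ only.

This includes every parametric nudging transformation of [1], with any admissible data-dependent step sizes. The nudged predictive laws, filters and evidence are
$$
\xi_t^\alpha(f)=K_t\pi_{t-1}^\alpha(f\circ\alpha_t),\qquad 
\pi_t^\alpha(f)=\frac{\xi_t^\alpha(fg_t)}{\xi_t^\alpha(g_t)},\qquad 
p_T(\mathcal M^\alpha)=\prod_{t=1}^T\xi_t^\alpha(g_t),
$$
with $\pi_0^\alpha=\pi_0$. The evidences $p_T(\mathcal M)$ and $p_T(\mathcal M^\star)$ are defined in the same way.

### 2.3 Problem statement

The error at time $t$, and the excess of incremental log-evidence over the true model, are
$$
r_t=\|\pi_t^\alpha-\pi_t^\star\|_{TV},\qquad D_t=\log\frac{\xi_t^\alpha(g_t)}{\xi_t^\star(g_t)} .
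$$
We assess a scheme by its mean error and by its mean gain over the working model,
$$
\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\,r_t,\qquad 
\mathcal G_T=\frac1T\,\mathbb E\log\frac{p_T(\mathcal M^\alpha)}{p_T(\mathcal M)} .
$$
The problem is to minimise $\mathcal E_T$ subject to $\mathcal G_T\ge G$.

## 3 Optimal nudging schemes

### 3.1 A lower bound for every scheme

In Sections 3.1 and 3.2 the data are arbitrary but fixed. The *Lorenz curve* of $g_t$ under $\xi_t^\star$ is
$$
L_t(u)=\min\{\pi_t^\star(\phi):\ 0\le\phi\le1,\ \xi_t^\star(\phi)\ge u\},\qquad 0\le u\le1 .
$$
It is the least posterior mass that a predictive mass $u$ can carry. By the Neyman–Pearson lemma, the minimum is attained at the test $\phi=\mathbb 1_{\{g_t<s\}}+q\mathbb 1_{\{g_t=s\}}$ for which $\xi_t^\star(\phi)=u$. On $[0,1]$ the curve is convex and nondecreasing, with $0<L_t(u)\le u$ for $u>0$. We put $L_t(u)=1$ for $u>1$.

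**Theorem 3.1.** Let $\delta_t=\big(K_t\pi_{t-1}^\star(g_t)-\xi_t^\star(g_t)\big)_+$. Every nudging scheme satisfies
$$
r_t\ge L_t\big((1-e^{-D_t})_+\big) \tag{1}
$$
and
$$
r_{t-1}+r_t\ge L_t(\delta_t/2). \tag{2}
$$

*Proof.* Let $f$ be the density of the absolutely continuous part of $\pi_t^\alpha$ with respect to $\pi_t^\star$, and let $\phi=(1-f)_+$. Then $\pi_t^\star(\phi)=r_t$ and $\pi_t^\alpha\ge(1-\phi)\pi_t^\star$. The harmonic mean identity gives
$$
\frac1{\xi_t^\alpha(g_t)}=\pi_t^\alpha\Big(\frac1{g_t}\Big)\ge\pi_t^\star\Big(\frac{1-\phi}{g_t}\Big)=\frac{1-\xi_t^\star(\phi)}{\xi_t^\star(g_t)} .
$$
Hence $\xi_t^\star(\phi)\ge1-e^{-D_t}$, which proves (1).

Since $g_t\circ\alpha_t\ge g_t$ and $0<g_t\le1$, we have
$$
1\ge\xi_t^\alpha(g_t)\ge K_t\pi_{t-1}^\alpha(g_t)\ge K_t\pi_{t-1}^\star(g_t)-r_{t-1}.
$$
It follows that
$$
r_{t-1}\ge\delta_t/2\qquad\text{or}\qquad 1-e^{-D_t}\ge\delta_t/2. \tag{3}
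$$
In the first case (2) follows from $L_t(u)\le u$. In the second it follows from (1). ∎

By (1), any incremental evidence above that of the true model forces an error in the filter. Inequality (2) holds because nudging cannot lower the incremental evidence when the working kernel overrates an observation.

### 3.2 Truncation nudging

The proof of (1) suggests removing the predictive mass where $g_t$ is smallest and leaving the shape of $\xi_t^\star$ unchanged elsewhere. A nudging map can do this, even when it starts from the wrong kernel.

**Assumption 1.** For every $t$, the following conditions hold.

i) For each $x$, the laws of $g_t$ under $K_t(x,\cdot)$ and $K_t^\star(x,\cdot)$ have no atoms and have support $[0,1]$.

ii) The following nonnegative number is finite:
$$
w_t=\log\sup_{0\le s<1}\frac{K_t\pi_{t-1}^\star(g_t>s)}{\xi_t^\star(g_t>s)} .
$$

Choose numbers $b_t>0$, which may depend on $Y_{1:t}$. Starting from $\ell_0=0$, define $a_t$, the set $B_t=\{g_t>s_t\}$ and $\ell_t$ recursively by
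$$
a_t=\ell_{t-1}+w_t+b_t,\qquad \xi_t^\star(B_t)=e^{-a_t},\qquad \pi_t^\star(B_t)=e^{-\ell_t}. \tag{4}
$$
The three terms of $a_t$ account for the previous truncation, the error in the kernel and any additional evidence that is wanted.

**Theorem 3.2.** Under Assumption 1, there is a sequential nudging scheme such that $\xi_t^\alpha=\xi_t^\star(\cdot\,|B_t)$ and $\pi_t^\alpha=\pi_t^\star(\cdot\,|B_t)$ for all $t\ge1$. It satisfies
$$
r_t=1-e^{-\ell_t}=L_t(1-e^{-a_t}),\qquad D_t=a_t-\ell_t\ge0. \tag{5}
$$

The proof is in Appendix A. By (5), the evidence of this scheme is never below that of the true model.

### 3.3 Semilinear Gaussian models

Let $\pi_0$ be Gaussian, let $\epsilon\ge0$, and consider
$$
K^\star(x,\cdot)=\mathcal N\big(Ax+\beta(x),Q\big),\qquad K(x,\cdot)=\mathcal N\big(Ax+\beta(x)+\epsilon h(x),Q\big),
$$
$$
Y_t=CX_t+V_t,\qquad V_t\sim\mathcal N(0,I),\qquad g_t(x)=e^{-|Y_t-Cx|^2/2}.
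$$
Any positive definite observation covariance reduces to $I$ by a linear change of the observations.

**Assumption 2.**

i) The matrix $A$ has spectral radius less than $1$, the function $\beta$ is bounded and Borel, $Q$ is positive definite, and $C$ has full row rank.

ii) The function $h$ is Borel, grows at most linearly, and satisfies $\liminf_{t\to\infty}\mathbb E|\pi_t^\star(Ch)|>0$.

The last condition says that the drift error shifts the predicted mean of the next observation. It holds, for example, for a constant bias $h$ with $Ch\ne0$.

Let $P$ be the positive definite solution of the Riccati equation of the linear part,
$$
P=APA^{\mathsf T}-APC^{\mathsf T}(CPC^{\mathsf T}+I)^{-1}CPA^{\mathsf T}+Q .
$$
Let $\lambda_1$ be the largest eigenvalue of $CPC^{\mathsf T}$, and set
$$
\rho=\sqrt{\frac{\lambda_1}{1+\lambda_1}},\qquad \kappa=\frac1{1-\rho^2},\qquad \kappa'=\frac1{1-\rho}.
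$$
When $\beta=0$, the number $\rho$ is the largest canonical correlation between $X_t$ and $Y_t$ given the past observations, in the steady state. Our main result follows.

**Theorem 3.3.** Let Assumption 2 hold. For $\epsilon,G\ge0$, put $\tau=\epsilon^{\kappa}+G^{\kappa'}$. For every $\eta\in(0,1)$ there is $\tau_0>0$ such that, if $0<\tau\le\tau_0$, the following statements hold for all $T\ge T_0(\epsilon,G,\eta)$.

(a) Every nudging scheme has $\mathcal E_T\ge\epsilon^{\kappa(1+\eta)}$.

(b) Every nudging scheme with $\mathcal G_T\ge G$ has $\mathcal E_T\ge\tau^{1+\eta}$.

(c) There is a sequential nudging scheme, independent of $T$, with $\mathcal G_T\ge G$ and $\mathcal E_T\le\tau^{1-\eta}$.

Appendix B estimates the Lorenz curves, and Appendix C completes the proof. The exponents do not depend on $\beta$ or $h$.

**Remark 1.** The exponents differ because a drift error has to be corrected at typical observations, whereas evidence may be collected wherever it is cheapest. The scheme in (c) collects it at unusually large innovations. Roughly, these occur with probability $\sqrt G$ and yield a gain $\sqrt G$ each.

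**Remark 2.** The maps in (c) belong to the class considered in [1]. By construction, $g_t\circ\alpha_t>g_t$ almost everywhere. Since $g_t$ is log-concave, the family $x+\min\{\gamma,1\}(\alpha_t(x)-x)$ satisfies Definition 1 of [1], and it equals $\alpha_t$ at $\gamma=1$.

**Remark 3.** Part (a) needs some condition on $Ch$. If $Ch\equiv0$, then $w_t=0$. The proof of (c), with $b_t$ equal to a small constant, then makes $\mathcal E_T$ arbitrarily small uniformly in $T$.

### 3.4 Linear and Gaussian models

For the likelihoods above, the gradient map of [1] is $x\mapsto x+\gamma_tC^{\mathsf T}(Y_t-Cx)$. It is affine, as are its iterated and preconditioned versions.

**Theorem 3.4.** Let Assumption 2 hold, with $\beta$ constant and $h$ affine. There is $c<\infty$ with the following property. For all sufficiently small $\epsilon,G\ge0$ and all sufficiently large $T$, every nudging scheme that consists of affine maps and has $\mathcal G_T\ge G$ satisfies
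$$
\mathcal E_T\ge\frac1c\Big(\epsilon+\frac{G}{\log(1/G)}\Big).
$$
The last term is read as $0$ when $G=0$. The bound $\mathcal E_T\ge\epsilon/c$ holds without any condition on $\mathcal G_T$.

The coefficients of the maps may depend on all the data. The proof is in Appendix D.

## 4 Examples

### 4.1 A scalar model

Take $A=1/\sqrt2$, $Q=3/4$, $C=1$ and $h\equiv1$. Then $P=1$ and $\rho^2=1/2$. For every bounded Borel $\beta$, the least long-run error is
$$
\big(\epsilon^2+G^{2+\sqrt2}\big)^{1+o(1)} .
$$
Thus the best nudging scheme leaves a filter error that is about the square of the bias. When $\beta=0$, gradient nudging leaves an error of order at least $\epsilon$.

### 4.2 Matching the evidence does not match the posterior

Remark 4 in Section 3.3 of [1] compares a nudged model $\mathcal M_\theta^\alpha$ with the maximum likelihood model $\mathcal M_{\theta^\star}$. It bounds the distance between their posteriors by a multiple of the difference between their evidences. This bound fails already for $T=1$.

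Let $K_\theta(x,\cdot)=\mathcal N(\theta,1)$ and $g_1(x)=e^{-x^2/2}$. Then $\theta^\star=0$, with evidence $2^{-1/2}$ and posterior $\mathcal N(0,1/2)$. A gradient step of size $1-m$, with $0<m<1$, is the map $x\mapsto mx$. It gives
$$
p_1(\mathcal M_\theta^\alpha)=(1+m^2)^{-1/2}\exp\Big(-\frac{m^2\theta^2}{2(1+m^2)}\Big).
$$
For $\theta^2=(1+m^{-2})\log\big(2/(1+m^2)\big)$, the two evidences are equal. Yet the nudged posterior is Gaussian with variance $m^2/(1+m^2)$, so its total variation distance to $\mathcal N(0,1/2)$ tends to $1$ as $m\to0$.

The step that fails, in Appendix D of [1], bounds the distance between two unnormalised measures by the difference of their masses. The main theorem of [1] does not use it.

## 5 Conclusions

For the semilinear Gaussian models of Assumption 2, one correlation coefficient determines how well nudging can repair a small drift error and how much evidence it can add at a given accuracy. In the linear-Gaussian case, gradient nudging attains neither exponent. We have not identified the factors hidden in the $o(1)$ terms. It also remains open how closely a tractable scheme, learned from the data, can approach these limits.

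## Appendix A. Proof of Theorem 3.2

We argue by induction on $t$, so we may assume that $\pi_{t-1}^\alpha\le e^{\ell_{t-1}}\pi_{t-1}^\star$. Let $\mu=K_t\pi_{t-1}^\alpha$ and $\nu=\xi_t^\star(\cdot\,|B_t)$. Write $\bar\mu(s)=\mu(g_t>s)$ and $\bar\nu(s)=\nu(g_t>s)$. By Assumption 1, the functions $\bar\mu:[0,1]\to[0,1]$ and $\bar\nu:[s_t,1]\to[0,1]$ are continuous decreasing bijections. Moreover,
$$
\bar\mu(s)\le e^{\ell_{t-1}+w_t}\xi_t^\star(g_t>s),\qquad \bar\nu(s)=\min\{1,e^{a_t}\xi_t^\star(g_t>s)\}.
$$
Since $b_t>0$, we have $\bar\mu(s)<\bar\nu(s)$ for $0<s<1$.

Put $\sigma_0=0$, and define $\sigma_{k+1}\in[s_t,1)$ by $\bar\nu(\sigma_{k+1})=\bar\mu(\sigma_k)$. Then $\sigma_1=s_t>0$ and the sequence is strictly increasing. Its limit solves $\bar\nu=\bar\mu$, so it equals $1$. The shells $\mathcal A_k=\{\sigma_k<g_t\le\sigma_{k+1}\}$ therefore cover $\{g_t<1\}$, and
$$
\nu(\mathcal A_0)=0,\qquad\mu(\mathcal A_k)=\nu(\mathcal A_{k+1})>0 .
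$$

We send each shell to the next one. Under $\mu(\cdot\,|\mathcal A_k)$, the variable
$$
\frac{\bar\mu(\sigma_k)-\bar\mu(g_t(x))}{\mu(\mathcal A_k)}
$$
is uniform on $[0,1]$. Every probability kernel into $\mathbb R^{d_x}$ is the image of the uniform law under a jointly measurable map [14, Lemma 3.22]. By composition, we obtain a map $\alpha_t$ on $\mathcal A_k$ that carries $\mu(\cdot\,|\mathcal A_k)$ to $\nu(\cdot\,|\mathcal A_{k+1})$ and is measurable in $(Y_{1:t},x)$. Put $\alpha_t(x)=x$ on the $\mu$-null set where the image misses $\mathcal A_{k+1}$, and on $\{g_t=1\}$.

Then $g_t\circ\alpha_t\ge g_t$ everywhere, with strict inequality $\mu$-almost everywhere, and $\xi_t^\alpha=\nu$. Bayes' rule gives
$$
\pi_t^\alpha=\pi_t^\star(\cdot\,|B_t)\le e^{\ell_t}\pi_t^\star,\qquad \xi_t^\alpha(g_t)=e^{a_t-\ell_t}\xi_t^\star(g_t).
$$
Finally, $r_t=\pi_t^\star(g_t\le s_t)=L_t(1-e^{-a_t})$. The inequality $L_t(u)\le u$ gives $\ell_t\le a_t$. ∎

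## Appendix B. Lorenz curves of semilinear Gaussian models

From now on, Assumption 2 holds. The positive constants $c,t_0,u_0,\epsilon_0$ may change from line to line. They depend on $\pi_0,A,\beta,Q,C,h$ and on auxiliary parameters, but never on $t,T,\epsilon,G$, the data or the scheme. We write $f(x)=Ax+\beta(x)$ and $X_t=f(X_{t-1})+U_t$.

### B.1 Comparison with a Gaussian law

Let $\Gamma=APC^{\mathsf T}(CPC^{\mathsf T}+I)^{-1}$ and $\bar A=A-\Gamma C$. We use three standard facts [13, Chapter 4]:

- the matrix $\bar A$ has spectral radius less than $1$;
- $P=\bar AP\bar A^{\mathsf T}+Q+\Gamma\Gamma^{\mathsf T}$;
- the Riccati iterates $P_n$ started from $P_0=0$ converge to $P$.

Define the linear predictor $m_1=0$, $m_{t+1}=\bar Am_t+\Gamma Y_t$. Then
$$
X_{t+1}-m_{t+1}=\bar A(X_t-m_t)+U_{t+1}-\Gamma V_t+\beta(X_t). \tag{6}
$$
Each of $X_t,Y_t,m_t$ is the sum of a uniformly bounded vector and a centred Gaussian vector with uniformly bounded covariance. Consequently,
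$$
\mathbb E\exp\big((|X_t|^2+|Y_t|^2+|m_t|^2)/c\big)\le c. \tag{7}
$$
Put $S_t=1+\int|Y_t-Cx|^2\xi_t^\star(dx)$. Jensen's inequality and (7) give
$$
D_t\le-\log\xi_t^\star(g_t)\le S_t,\qquad \mathbb E\,e^{S_t/c}\le c. \tag{8}
$$

Let $\xi_t^0=\mathcal N(m_t,P)$ and $\Lambda_t=d\xi_t^\star/d\xi_t^0$.

**Lemma B.1.** For each real $k$ with $|k|\ge1$, we have $\mathbb E\,\xi_t^0(\Lambda_t^k)\le c$ for $t\ge t_0$.

*Proof.* Fix $n$, to be chosen below, and let $t>n$. Let $\mathbb P_0$ be the law obtained by deleting $\beta$ from the transitions into $X_{t-n+1},\dots,X_t$. The density $Z=d\mathbb P/d\mathbb P_0$ is a product of $n$ conditionally lognormal factors, each with mean one and bounded log-variance. Thus, for every real $j$, the moment $\mathbb E_0Z^j$ is bounded uniformly in $t$. By Jensen's inequality, the same holds for conditional expectations of $Z$.

Let $\mathcal H=\sigma(Y_{1:t-1},X_{t-n})$. Under $\mathbb P_0$, the law of $X_t$ given $\mathcal H$ is $\mathcal N(m_t',P_n)$ for some $m_t'$. Let $\Psi$ be its density with respect to $\xi_t^0$, and let $\Lambda'$ be the corresponding density under $\mathbb P$. Bayes' formula gives
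$$
\Lambda'(X_t)=\frac{\mathbb E_0[Z\,|\,\mathcal H,X_t]}{\mathbb E_0[Z\,|\,\mathcal H]}\,\Psi(X_t).
$$
Since $\Lambda_t(x)=\mathbb E[\Lambda'(x)\,|\,Y_{1:t-1}]$, convexity yields
$$
\mathbb E\,\xi_t^0(\Lambda_t^k)\le\mathbb E\,\xi_t^0(\Lambda'^k)=\mathbb E_0\big[Z\,\Lambda'(X_t)^{k-1}\big].
$$
By Hölder's inequality with four factors, it remains to bound $\mathbb E_0\Psi(X_t)^{4(k-1)}$. Because $P_n\to P$, a Gaussian integral gives
$$
\mathbb E_0\big[\Psi(X_t)^{4(k-1)}\,\big|\,\mathcal H\big]\le c_1\exp(c_1|m_t'-m_t|^2)
$$
for all large $n$, with $c_1$ independent of $n$.

Iterating (6) under $\mathbb P_0$ gives $X_t-m_t=\bar A^n(X_{t-n}-m_{t-n})+N$. Here $N$ is linear in the noises $U_{t-n+1:t}$ and $V_{t-n:t-1}$, and its covariance is at most $P$. These noises are independent of $(Y_{1:t-n-1},X_{t-n})$, and the remaining information in $\mathcal H$ consists of linear functions of them. Hence
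$$
m_t'-m_t=\bar A^n(X_{t-n}-m_{t-n})+N',
$$
where $N'=\mathbb E_0[N|\mathcal H]$ is centred Gaussian with covariance at most $P-P_n$.

The vector $X_{t-n}-m_{t-n}$ has the same law under $\mathbb P_0$ and $\mathbb P$. Since $\bar A^n\to0$ and $P-P_n\to0$, inequality (7) lets us fix $n$ so that $\mathbb E_0\exp(c_1|m_t'-m_t|^2)$ is bounded in $t$. ∎

We now define four laws for $(Y_{1:t},x)$. Two are given by
$$
\mathbb J_t(\phi)=\mathbb E\,\pi_t^\star(\phi),\qquad \mathbb I_t(\phi)=\mathbb E\,\xi_t^\star(\phi),
$$
where $\phi$ may depend on $Y_{1:t}$. Thus $\mathbb J_t$ is the joint law of $(Y_{1:t},X_t)$. Under $\mathbb I_t$, the state and $Y_t$ are independent given $Y_{1:t-1}$. Define $\mathbb J_t^0$ and $\mathbb I_t^0$ in the same way, keeping the law of $Y_{1:t-1}$ but using $\xi_t^0$ in place of $\xi_t^\star$ to generate both the state and $Y_t$.

Then $d\mathbb J_t/d\mathbb J_t^0=\Lambda_t$ and $d\mathbb I_t/d\mathbb I_t^0=\Lambda_t\bar\Lambda_t$, where $\bar\Lambda_t$ is the $\mathbb J_t^0$-conditional mean of $\Lambda_t$ given $Y_{1:t}$. For $|k|\ge1$, conditional independence and Jensen's inequality give
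$$
\mathbb I_t^0\big((\Lambda_t\bar\Lambda_t)^k\big)\le\mathbb E\big[\xi_t^0(\Lambda_t^k)^2\big]\le\mathbb E\,\xi_t^0(\Lambda_t^{2k}).
$$
Lemma B.1 and Hölder's inequality now imply the following comparison. For each $k\ge2$, all $t\ge t_0$ and all $0\le\phi\le1$,
$$
\mu(\phi)\le c\,\mu'(\phi)^{1-1/k}\quad\text{if }\{\mu,\mu'\}=\{\mathbb J_t,\mathbb J_t^0\}\text{ or }\{\mu,\mu'\}=\{\mathbb I_t,\mathbb I_t^0\}. \tag{9}
$$

### B.2 Estimates of the Lorenz curves

**Lemma B.2.** Fix $\theta\in(0,1)$ and $M<\infty$. Let $t\ge t_0$, let $u_t\in[0,1]$ be a measurable function of $Y_{1:T}$, and let $0<u\le u_0$ be deterministic.

i) $\mathbb EL_t(u_t)\ge c^{-1}(\mathbb Eu_t)^{\kappa'+\theta}$.

ii) If $u_t=0$ whenever $|Y_t-Cm_t|>M$, then $\mathbb EL_t(u_t)\ge c^{-1}(\mathbb Eu_t)^{\kappa+\theta}$.

iii) $\mathbb EL_t(u)\le u^{\kappa-\theta}$.

iv) There is $F_t\in\sigma(Y_{1:t})$ with $\mathbb P(F_t)\ge u$ and $\mathbb E[\mathbb 1_{F_t}L_t(u)]\le u^{2\kappa'-\theta}$.

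*Proof.* Rotate the observation space so that $CPC^{\mathsf T}=\operatorname{diag}(\lambda_1,\dots,\lambda_{d_y})$. Set
$$
z_i=\frac{(Cx-Cm_t)_i}{\sqrt{\lambda_i}},\qquad v_i=\frac{(Y_t-Cm_t)_i}{\sqrt{1+\lambda_i}},\qquad \rho_i=\sqrt{\frac{\lambda_i}{1+\lambda_i}}\le\rho .
$$
Under both $\mathbb I_t^0$ and $\mathbb J_t^0$, the pairs $(z_i,v_i)$ are independent of each other and of $Y_{1:t-1}$. They are Gaussian with standard marginals, and their correlations are $0$ and $\rho_i$, respectively. Hence
$$
j:=\frac{d\mathbb J_t^0}{d\mathbb I_t^0}=\prod_i(1-\rho_i^2)^{-1/2}\exp\Big(-\frac{\rho_i^2(z_i^2+v_i^2)-2\rho_iz_iv_i}{2(1-\rho_i^2)}\Big).
$$

*Parts i) and ii).* The curve $L_t$ is convex and depends on $Y_{1:t}$ only, so we may replace $u_t$ by $\mathbb E[u_t|Y_{1:t}]$. Let $\phi$ be the minimising test for $L_t(u_t)$, with $\phi=0$ when $u_t=0$. Then $\mathbb I_t(\phi)=\mathbb Eu_t$ and $\mathbb J_t(\phi)=\mathbb EL_t(u_t)$. For $p>0$, Hölder's inequality gives
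$$
\mathbb I_t^0(\phi)^{1+1/p}\le\mathbb J_t^0(\phi)\;\mathbb I_t^0(\phi j^{-p})^{1/p}.
$$
The quadratic form $(\rho_i^2(z^2+v^2)-2\rho_izv)/(1-\rho_i^2)$ has largest eigenvalue $\rho_i/(1-\rho_i)$. The last factor is therefore bounded if $p\rho/(1-\rho)<1$, that is, if $1+1/p>\kappa'$.

In case ii), the vector $v$ is bounded wherever $\phi>0$. It then suffices that $p\rho^2/(1-\rho^2)<1$, that is, $1+1/p>\kappa$. Both claims follow by applying (9) to each side with $k$ large.

*Parts iii) and iv).* Fix a small $\omega>0$ and choose $k$ with $k\omega-1\ge2\kappa'$. In particular, $1/k<\omega$. Define $\zeta>0$ by $e^{-\zeta^2/2}=u^{1-2\omega}$. For small $u$ we have $\bar\Phi(\zeta)\ge u^{1-\omega}$.

The events $N_\pm=\{\xi_t^\star(\pm z_1\ge\zeta)<u\}$ depend on $Y_{1:t-1}$ only. Applying (9) to the indicator of $N_\pm\cap\{\pm z_1\ge\zeta\}$ gives
$$
\mathbb P(N_\pm)\,u^{1-\omega}\le c\,\big(\mathbb P(N_\pm)\,u\big)^{1-1/k}.
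$$
Hence $\mathbb P(N_\pm)\le cu^{k\omega-1}\le cu^{2\kappa'}$.

Outside $N_+\cup N_-$, the indicators of both half-spaces are admissible in the definition of $L_t(u)$. Use $\{z_1\le-\zeta\}$ when $v_1\ge0$, and $\{z_1\ge\zeta\}$ otherwise. Under $\mathbb J_t^0$ we can write $v_1=\rho z_1+\sqrt{1-\rho^2}\,z'$, with $z'$ standard normal and independent of $z_1$. Therefore
$$
\mathbb J_t^0(z_1\le-\zeta,\ v_1\ge0)\le\bar\Phi(\zeta)\,\bar\Phi\Big(\frac{\rho\zeta}{\sqrt{1-\rho^2}}\Big)\le e^{-\kappa\zeta^2/2}.
$$
By symmetry and (9),
$$
\mathbb EL_t(u)\le cu^{2\kappa'}+cu^{\kappa(1-2\omega)(1-\omega)}.
$$

For iv), take $F_t=\{v_1\ge\zeta\}$. By (9), $\mathbb P(F_t)\ge c^{-1}u^{(1-\omega)/(1-1/k)}\ge u$ for small $u$. Under $\mathbb J_t^0$, the variable $v_1-z_1$ has variance $2(1-\rho)$, so
$$
\mathbb J_t^0(z_1\le-\zeta,\ v_1\ge\zeta)\le\mathbb J_t^0(v_1-z_1\ge2\zeta)\le e^{-\kappa'\zeta^2}.
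$$
Thus $\mathbb E[\mathbb 1_{F_t}L_t(u)]\le cu^{2\kappa'}+cu^{2\kappa'(1-2\omega)(1-\omega)}$. Choosing first $\omega$ and then $u_0$ small enough proves iii) and iv). ∎

We also need a weaker estimate that holds for all data.

**Lemma B.3.** There is $\bar a\in(0,1/6]$ such that $L_t(u)\le u/12$ for all $u\in[0,3\bar a]$, all $t\ge1$ and all data.

*Proof.* Let $\mathbf e$ be a unit eigenvector of $CQC^{\mathsf T}$, with eigenvalue $q>0$. Consider the law $\pi_{t-1}^\star(dx')K^\star(x',dx)$ and its normalised reweighting by $g_t(x)$. Given $x'$, the variable $N=\mathbf e^{\mathsf T}C(x-f(x'))$ has law $\mathcal N(0,q)$ under the first. Under the second, it is Gaussian with variance $q/(1+q)$. Let $\varsigma(x')\in\{-1,1\}$ be the sign of its conditional mean under the second law.

The event $\{\varsigma(x')N\le-\zeta\sqrt q\}$ has probability $\bar\Phi(\zeta)$ under the first law, and at most $\bar\Phi(\zeta\sqrt{1+q})$ under the second. Its conditional probability given $x$ is the same under both. Using this conditional probability as the test $\phi$, we obtain
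$$
L_t(\bar\Phi(\zeta))\le\bar\Phi(\zeta\sqrt{1+q}).
$$
The right-hand side is $o(\bar\Phi(\zeta))$ as $\zeta\to\infty$. ∎

## Appendix C. Proof of Theorem 3.3

### C.1 Preliminary results

**Lemma C.1.** Let $0<\epsilon\le\epsilon_0$.

i) For each $N\ge1$ and all $t$, we have $\mathbb Ew_t^N\le c_N\epsilon^N$.

ii) There is $M<\infty$, independent of $\epsilon$, such that for $t\ge t_0$ the event
$$
\Omega_t=\{\delta_t\ge\epsilon/c,\ S_t\le M,\ |Y_t-Cm_t|\le M\}
$$
has probability at least $1/c$.

*Proof.* Let $k_\epsilon(x',x)$ be the density of $K(x',\cdot)$, so that $k_0$ is that of $K^\star$. Put $\chi(x')=h(x')^{\mathsf T}Q^{-1}h(x')$.

i) With $\vartheta=\epsilon/\epsilon_0$, completing the square gives
$$
k_\epsilon=k_0^{1-\vartheta}\,k_{\epsilon_0}^{\vartheta}\,e^{\vartheta(1-\vartheta)\epsilon_0^2\chi/2}.
$$
A superlevel set of $g_t$ has the form $B=\{x:|Y_t-Cx|<R\}$. Let $\upsilon=\min\{1,R\}^{d_y}$. Since $CQC^{\mathsf T}$ is positive definite,
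$$
\int_Bk_{\epsilon_0}(x',x)\,dx\le c\upsilon,\qquad \int_Bk_0(x',x)\,dx\ge c^{-1}\upsilon\,e^{-c(|Y_t|^2+|x'|^2)}.
$$
The first bound and Hölder's inequality give
$$
K\pi_{t-1}^\star(B)\le\xi_t^\star(B)^{1-\vartheta}\big(c\upsilon\,\pi_{t-1}^\star(e^{\epsilon_0^2\chi/2})\big)^{\vartheta}.
$$
Divide by $\xi_t^\star(B)$ and apply the second bound with Jensen's inequality. The factor $\upsilon$ cancels, leaving
$$
w_t\le c\epsilon\Big(1+|Y_t|^2+\pi_{t-1}^\star(|\cdot|^2)+\log\pi_{t-1}^\star\big(e^{\epsilon_0^2\chi/2}\big)\Big).
$$
For small $\epsilon_0$, the linear growth of $h$ and (7) give each term in the bracket a uniformly bounded exponential moment. This proves i).

ii) Let $W_t=K\pi_{t-1}^\star(g_t)/\xi_t^\star(g_t)-1$. Since $1+W_t$ is a ratio of predictive densities for $Y_t$,
$$
\mathbb EW_t=0,\qquad\mathbb E[W_tY_t\,|\,Y_{1:t-1}]=\epsilon\,\pi_{t-1}^\star(Ch).
$$
Assumption 2 ii) and the Cauchy–Schwarz inequality give $\|W_t\|_2\ge\epsilon/c$ for $t\ge t_0$.

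On the other hand, $W_t=\mathbb E[(k_\epsilon/k_0)(X_{t-1},X_t)-1\,|\,Y_{1:t}]$. Given $X_{t-1}$, the ratio $k_\epsilon/k_0$ is lognormal with mean one and log-variance $\sigma^2=\epsilon^2\chi(X_{t-1})$. Its fourth central moment is
$$
e^{6\sigma^2}-4e^{3\sigma^2}+6e^{\sigma^2}-3\le c\sigma^4e^{6\sigma^2}.
$$
By (7), $\|W_t\|_4\le c\epsilon$.

The inequality $\|W_t\|_2\le\|W_t\|_1^{1/3}\|W_t\|_4^{2/3}$ now gives $\mathbb E(W_t)_+=\|W_t\|_1/2\ge\epsilon/c$. By the Paley–Zygmund inequality, $\mathbb P(W_t\ge\epsilon/c)\ge1/c$. For large $M$, by (7) and (8), imposing $S_t\le M$ and $|Y_t-Cm_t|\le M$ removes at most half of this probability. Finally, $\delta_t=\xi_t^\star(g_t)(W_t)_+\ge e^{-S_t}(W_t)_+$. ∎

The quantity $\mathbb E\log(p_T(\mathcal M^\star)/p_T(\mathcal M))$ is the Kullback–Leibler divergence between the two laws of $Y_{1:T}$. It is at most the divergence between the two laws of $X_{0:T}$, which equals $\frac{\epsilon^2}2\sum_{t=1}^T\mathbb E\chi(X_{t-1})$. Hence, for a constant $c_2$,
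$$
\frac1T\sum_{t=1}^T\mathbb ED_t\le\mathcal G_T\le\frac1T\sum_{t=1}^T\mathbb ED_t+c_2\epsilon^2. \tag{10}
$$

### C.2 Main proof

We prove each bound up to a constant factor and an arbitrarily small loss $\theta$ in the exponent. The theorem follows by choosing $\theta$ small in terms of $\eta$, and then choosing $\tau_0$ small.

**Part (a).** We may assume $\epsilon>0$. On $\Omega_t$ we have $\delta_t/2\ge\epsilon/(2c)$. Apply (2) and Lemma B.2 ii) with $u_t=\frac{\epsilon}{2c}\mathbb 1_{\Omega_t}$. This gives $\mathbb E[r_{t-1}+r_t]\ge c^{-1}\epsilon^{\kappa+\theta}$ for $t\ge t_0$. Summing over $t$ yields $\mathcal E_T\ge c^{-1}\epsilon^{\kappa+\theta}$ for $T\ge2t_0$.

**Part (b).** If $G\le2c_2\epsilon^2$, then $\tau\le c\epsilon^\kappa$ and the preceding bound suffices. Otherwise, (10) gives $T^{-1}\sum_t\mathbb ED_t\ge G/2$.

Let $u_t=(1-e^{-D_t})_+$. For every $M_G\ge1$, inequality (8) implies
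$$
D_t\le2M_Gu_t+(S_t-M_G)_+ .
$$
By (8) again, we can take $M_G=c\log(1/G)$ such that $\mathbb E(S_t-M_G)_+\le G/4$. For large $T$ it follows that
$$
\frac1T\sum_{t=t_0}^T\mathbb Eu_t\ge\frac{G}{16M_G}.
$$
Inequality (1), Lemma B.2 i) and Jensen's inequality give $\mathcal E_T\ge c^{-1}(G/\log(1/G))^{\kappa'+\theta}$. Combining this with the bound from part (a) proves (b).

**Part (c).** Assumption 1 i) holds because $C$ has full row rank and $Q$ is positive definite. Assumption 1 ii) holds by Lemma C.1, or because $w_t=0$ when $\epsilon=0$.

Let $u=\sqrt{24G}$ and take $F_t$ from Lemma B.2 iv), with $F_t=\emptyset$ if $t<t_0$ or $G=0$. We apply Theorem 3.2 with
$$
b_t=\tau+\frac u6\,\mathbb 1_{F_t}.
$$
For small $\tau_0$ we have $b_t\le\bar a/8$.

*The gain.* If $a_t\le\bar a$, then (5) and Lemma B.3 give $1-e^{-\ell_t}\le a_t/12$, so $\ell_t\le a_t/2$. Moreover, $e^{D_t}=\xi_t^\star(g_t\,|\,B_t)/\xi_t^\star(g_t)$ increases as the superlevel set $B_t$ shrinks. Therefore, in all cases,
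$$
D_t=a_t-\ell_t\ge\tfrac12\min\{a_t,\bar a\}\ge\tfrac12b_t. \tag{11}
$$
Thus $\mathbb ED_t\ge u^2/12=2G$ for $t\ge t_0$. By (10), $\mathcal G_T\ge G$ for $T\ge2t_0$.

*Large truncations are rare.* Put $H_t=(\ell_t-\bar a/2)_+$. If $a_t\le\bar a$, then $H_t=0$. If $a_t>\bar a$, then (11) and (4) give
$$
H_t\le a_t-\bar a\le H_{t-1}+w_t+b_t-\bar a/2 .
$$
In both cases,
$$
H_t-H_{t-1}\le(w_t-\bar a/8)_+-\frac{\bar a}4\,\mathbb 1_{\{a_t>\bar a\}}.
$$
Sum over $t$, using $H_0=0\le H_T$, and apply Lemma C.1 i) with $N=\kappa$. This gives
$$
\frac1T\sum_{t=1}^T\mathbb P(a_t>\bar a)\le c\epsilon^\kappa. \tag{12}
$$

*The error.* By (4), (5) and monotonicity,
$$
r_t\le L_t(a_t)\le L_t(3\ell_{t-1})+L_t(3w_t)+L_t(3b_t).
$$
If $a_t\le\bar a$, then $\ell_{t-1}\le\bar a$, and hence $\ell_{t-1}\le2r_{t-1}$. Lemma B.3 then bounds the first term by $r_{t-1}/2$. Also $3b_t\le\max\{6\tau,u\mathbb 1_{F_t}\}$. Consequently,
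$$
r_t\le\tfrac12r_{t-1}+L_t(3w_t)+6\tau+\mathbb 1_{F_t}L_t(u)+\mathbb 1_{\{a_t>\bar a\}}. \tag{13}
$$

For $t\ge t_0$, Lemma B.2 iii) and Lemma C.1 i), with $N\ge\kappa/\theta$, give
$$
\mathbb EL_t(3w_t)\le\mathbb EL_t(\epsilon^{1-\theta})+\mathbb P(3w_t>\epsilon^{1-\theta})\le c\,\epsilon^{(1-\theta)(\kappa-\theta)}.
$$
Lemma B.2 iv) gives $\mathbb E[\mathbb 1_{F_t}L_t(u)]\le cG^{\kappa'-\theta/2}$. Averaging (13) and using (12), we conclude that
$$
\mathcal E_T\le c\big(\epsilon^{(1-\theta)(\kappa-\theta)}+G^{\kappa'-\theta/2}+\tau+t_0/T\big).
$$
This proves (c). ∎

## Appendix D. Proof of Theorem 3.4

We first show that every affine scheme satisfies
$$
D_t\le c\,S_tr_t. \tag{14}
$$
By (8), it suffices to consider $r_t$ below a small constant.

For fixed data, both $\pi_t^\star$ and $\pi_t^\alpha$ are Gaussian. Let $\mathcal N(\mu^\star,\Sigma^\star)$ and $\mathcal N(\mu,\Sigma)$ be the corresponding laws of the residual $Y_t-Cx$. The covariance of $\xi_t^\star$ lies between $Q$ and $cI$. The Kalman update therefore shows that the eigenvalues of $\Sigma^\star$ lie in a fixed compact subset of $(0,1)$, and that $|\mu^\star|^2\le S_t$.

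Project both residual laws on any unit vector. The two distribution functions differ by at most $r_t$. Evaluate them at the mean of the first projection, and one standard deviation above it. This shows that the means and the standard deviations of the projections differ by at most $cr_t$. Hence
$$
|\mu-\mu^\star|+\|\Sigma-\Sigma^\star\|\le cr_t .
$$

The harmonic mean identity gives $D_t=\psi(\mu^\star,\Sigma^\star)-\psi(\mu,\Sigma)$, where
$$
\psi(\mu,\Sigma)=\log\int e^{|z|^2/2}\,\mathcal N(\mu,\Sigma)(dz)=-\tfrac12\log\det(I-\Sigma)+\tfrac12\mu^{\mathsf T}(I-\Sigma)^{-1}\mu .
$$
On the segment joining the two parameter pairs, the gradient of $\psi$ has norm at most $c(1+|\mu^\star|^2)$. This proves (14).

On $\Omega_t$, inequalities (3) and (14), together with $D_t\ge1-e^{-D_t}$, give $r_{t-1}+r_t\ge\epsilon/c$. Thus $\mathcal E_T\ge\epsilon/c$ for $T\ge2t_0$. This also settles the case $G\le2c_2\epsilon^2$.

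Otherwise, (10) and (14) give, for every $M_G>0$,
$$
\frac G2\le cM_G\,\mathcal E_T+c\sup_t\mathbb E(S_t-M_G)_+ .
$$
By (8), the last term is at most $G/4$ when $M_G$ is a sufficiently large multiple of $\log(1/G)$. Hence $\mathcal E_T\ge c^{-1}G/\log(1/G)$. ∎
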